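\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=29mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\bB}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\mathbf f}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Least squares with convex penalty under weak moments:\\ a Gaussian comparison theorem for linear programs}
\author{Claude}
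\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of penalized least squares with random design rests on comparing a convex function of a normalized sum of $n$ independent vectors with the same function of a Gaussian vector. The usual tools require a subgaussian design, or a norm with the symmetries of the $\ell_1$ norm. We show that it is enough for the function to be the value of a linear program with $M$ inequality constraints. If $n$ exceeds a power of $\log M$ and the marginals of the design have of the order of $\log M/\log n$ moments, the comparison holds in both directions with constant $1+o(1)$, for any covariance. This order of the number of moments is optimal. We deduce that, for every penalty of this kind, the compatibility factor is controlled at the Gaussian sample size and an oracle inequality holds with the Gaussian remainder term, including its constant. For programs of size polynomial in $n$, a bounded number of moments suffices.
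\end{abstract}

\section{Introduction}

Least squares (LS) estimators with a convex penalty are well understood when the design is Gaussian. The required sample size and the risk are then described by Gaussian mean widths, which have been computed for many penalties, cf.\ \cite{ALMT,OH}. The small ball method \cite{KM} reduces much of the analysis of other designs to a single question: is the supremum of a linear empirical process comparable to the corresponding Gaussian mean width?

Bellec, Lecu\'e and Tsybakov \cite{BLT} follow this route to obtain oracle inequalities with explicit compatibility factors and with a tuning parameter that does not depend on the confidence level. They answer the above question by one of two tools, and each has a cost.
\begin{itemize}
\item[(i)] The majorizing measure theorem applies to every penalty, but the design has to be subgaussian. See also \cite{Tropp,LM2}.
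\item[(ii)] A theorem of Mendelson \cite{Men} needs only about $\log d$ moments in dimension $d$. However, the design has to be isotropic, and the norm has to be essentially invariant under permutations and sign changes of the coordinates.
\end{itemize}
For this reason, \cite{BLT} treats the LASSO under weak moments, as do \cite{LM1,DLR}, but needs a subgaussian design already for the group LASSO. Total variation, overlapping groups and shape constraints are also out of reach of (ii).

We show that the symmetry in (ii) can be replaced by a computational property. Let $V$ be a symmetric polytope that is a projection of a set defined by $M$ linear inequalities. Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors whose marginals have equivalent $L_q$ and $L_2$ norms, and let $G$ be Gaussian with the same covariance. A special case of Theorem~\ref{main} is
\begin{equation}\label{intro}
\E\sup_{v\in V}\frac1{\sqrt n}\sum_{i=1}^n\inr{X_i,v}=(1+o(1))\,\E\sup_{v\in V}\inr{G,v}
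\quad\text{if } n\gg\log^{12}M,\ \ q\ge 4+\frac{C\log M}{\log n}.
\end{equation}
The class of such sets is stable under linear maps, intersections, sums and duality, and it contains accurate approximations of Euclidean balls. It therefore covers all the penalties just listed, with any covariance. It does not cover the nuclear norm, for which \eqref{intro} can fail even if $n$ is a power of the dimension.

Besides \cite{Men}, the closest results that we know are the high-dimensional central limit theorems of Chernozhukov, Chetverikov and Kato \cite{CCK}; see also \cite{HKM}. They give convergence in Kolmogorov distance when $V$ has $M$ \emph{vertices}. The sets relevant for regression, such as the intersection of an $\ell_1$ ball with a Euclidean ball, typically need far more vertices than inequalities. The universality theorems of \cite{OT,MS} describe estimators more finely than we do, but assume independent entries or approximately Gaussian marginals. We assume neither.

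The proof takes an optimal solution of the linear program as a function of $G$ and rewrites it as a multilinear polynomial in $X_1,\dots,X_n$. The equations of the program survive this operation exactly, and the task is to show that the $M$ inequalities survive too. Several ingredients are borrowed. Substitution into smoothed multilinear polynomials, analyzed by Lindeberg's method, is the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}; it is applied to convex relaxations in \cite{Rag} and to functions on Gaussian space in \cite{GKR}. The study of a linear program through its nonnegative slack functions comes from \cite{Yan,CLRS}. The error in \cite{MOO} decays only as a power of $n$, which is too slow for a union bound over the constraints. The new step is Proposition~\ref{positive}: positivity is preserved with probability $1-\eta$ as soon as $n$ exceeds a power of $\log(1/\eta)$.

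\section{Statement of the problem}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\R^d$, with $\Sigma=\E XX^\top$ invertible. Put $\bX\beta=(\inr{X_i,\beta})_{i\le n}$. We observe the $X_i$ and $\mathbf y=\vf+\boldsymbol\xi\in\R^n$, and we consider
\begin{equation}\label{est}
\hat\beta\in\argmin_{\beta\in\bB}\big(\|\bX\beta-\mathbf y\|_n^2+\lambda F(\beta)\big),
\end{equation}
where $\bB\subset\R^d$ is closed and convex, $F:\R^d\to\R$ is convex, and $\|\mathbf z\|_n^2=n^{-1}\sum_i z_i^2$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $B_2$ for the Euclidean unit ball, and $\|u\|_\Sigma^2=\E\inr{X,u}^2$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout,
\[
Z=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad Z'=\frac1{\sqrt n}\sum_{i=1}^n\zeta_iX_i,\qquad G\sim\mathcal N(0,\Sigma),
\]
where the $\zeta_i$ are independent random signs. For $V\subset\R^d$ we set $h_V(z)=\sup_{v\in V}\inr{v,z}$, and $\ell^*(V)=\E h_V(G)$ is the Gaussian mean width.

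\begin{assumption}\label{mom}
There are $q\ge3$ and $L\ge1$ such that $(\E|\inr{X,u}|^q)^{1/q}\le L\|u\|_\Sigma$ for all $u\in\R^d$.
\end{assumption}

This assumption is in force in all that follows. We put $\kappa=\sup_{\|u\|_\Sigma=1}\E|\inr{X,u}|^3$, so that $1\le\kappa\le L^3$.

\begin{definition}
A polyhedron has \emph{size} $M$ if it is an affine image of a set defined by linear equations and at most $M$ linear inequalities. A function $\varphi:\R^d\to\R$ has \emph{size} $M$ if
\begin{equation}\label{phi}
\varphi(z)=\max_{(v,b)\in\Pi_\varphi}\big(\inr{v,z}-b\big)
\end{equation}
for a nonempty polytope (bounded polyhedron) $\Pi_\varphi\subset\R^{d+1}$ of size $M$.
\end{definition}

The smallest size of a polytope is known as its extension complexity. We use the following standard facts.
\begin{itemize}
\item[(P1)] Affine images and preimages keep the size. Sizes add under intersections, products and Minkowski sums.
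\item[(P2)] A polytope of size $M$ is an affine image of a set $\{y\in\R_+^M:Ay=a\}$, as one sees by taking the slacks as variables. So its dimension is at most $M$. By linear programming duality, the epigraph of a function of size $M$ has size $M+1$.
\item[(P3)] The convex hull of polytopes of sizes $M_1,\dots,M_k$ has size $\sum_j(M_j+1)$. This follows by homogenizing the descriptions in (P2).
\item[(P4)] For $0<\eps\le1$ there is a symmetric polytope $B_{(\eps)}$ of size $Cd\log(2/\eps)$ such that $B_2\subset B_{(\eps)}\subset(1+\eps)B_2$. This is due to Ben-Tal and Nemirovski \cite{BN}.
\end{itemize}

Given $M\ge2$ and $\eps,\delta\in(0,1/2]$, our main condition is
\begin{equation}\label{cond}
n\ge\Big(\frac{C_*L\Lambda^2}{\eps}\Big)^6,\qquad q\ge3+\frac{C_*\Lambda}{\log n},\qquad\text{where }\Lambda=\log\frac{M}{\eps\delta}.
\end{equation}
In each statement, $C_*$ is a large enough absolute constant. Replacing $M$ by $CM/\eps$ only affects the value of $C_*$.

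\section{Basic tools}

\subsection{A substitution that preserves positivity}

In this subsection $\E X=0$ and $\Sigma=I$. Fix $\eps\in(0,1/2]$ and $\eta\in(0,1/e]$, and set
\[
\rho=1-\eps,\qquad h=\rho^2/n,\qquad \Lambda_0=\log(1/\eta),\qquad m=\lceil34\Lambda_0/\eps\rceil .
\]

We recall some Gaussian calculus, cf.\ \cite{Jan}. The Hermite tensors $H_k$ are defined by $e^{\inr{x,g}-|x|^2/2}=\sum_k\inr{H_k(g),x^{\otimes k}}/k!$. If $\E u(G)^2<\infty$ and $a_k=\E[u(G)H_k(G)]$, then
\[
u=\sum_{k\ge0}\frac{\inr{a_k,H_k}}{k!},\qquad \E u(G)^2=\sum_{k\ge0}\frac{|a_k|^2}{k!}.
\]
The operator $U_ru(x)=\E u(rx+\sqrt{1-r^2}G)$ multiplies the $k$-th term by $r^k$. Nelson's hypercontractive inequality gives $\|U_ru\|_{L_2}\le\|u\|_{L_{1+r^2}}$ for the Gaussian measure. It also shows that the $L_3$ norm of the $k$-th term is at most $2^{k/2}$ times its $L_2$ norm.

Define the random variable
\begin{equation}\label{S}
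\cS u=\sum_{k=0}^m h^{k/2}\sum_{i_1<\dots<i_k}\inr{a_k,X_{i_1}\otimes\dots\otimes X_{i_k}}.
\end{equation}
The map $\cS$ is linear, and we apply it to vector-valued functions coordinate by coordinate. The terms of \eqref{S} are orthogonal, $\E\inr{a_k,X_1\otimes\dots\otimes X_k}^2=|a_k|^2$, and $\binom nkh^k\le1/k!$. Hence
\begin{equation}\label{Sprop}
\begin{gathered}
\cS1=1,\qquad \cS\inr{v,\cdot}=\rho\inr{v,Z},\qquad \E\,\cS u=\E u(G),\\
\E[Z\,\cS u]=\rho\,\E[G\,u(G)],\qquad \E(\cS u)^2\le\E u(G)^2 .
\end{gathered}
\end{equation}

\begin{proposition}\label{positive}
There is an absolute constant $C_0$ with the following property. Assume that
\begin{equation}\label{cond0}
n\ge(C_0L\Lambda_0^2/\eps)^6,\qquad q\ge3+36\Lambda_0/\log n .
\end{equation}
Then $\bP(\cS u\le0)\le\eta$ for every measurable $u:\R^d\to[\eta,1]$.
\end{proposition}

\begin{proof}
We replace the $X_i$ by Gaussian vectors one at a time. Instead of the value $\cS u$ alone, we follow a whole polynomial, up to scaling. In a suitable norm, every step is small relative to the current polynomial, and this makes all errors multiplicative.

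\smallskip
\emph{Step 1: the space of polynomials.} Let $\mathcal P$ be the space of polynomials on $\R^d$ of degree at most $m$. The heat operators $P_t=e^{t\Delta/2}$ act on $\mathcal P$ for all real $t$. The generating function of the $H_k$ gives, for $t>0$,
\begin{equation}\label{wick}
(P_{-t}p)(x+\sqrt t\,g)=\sum_{k\ge0}\frac{t^{k/2}}{k!}\inr{\nabla^kp(x),H_k(g)} .
\end{equation}
For $x,g\in\R^d$, define operators on $\mathcal P$ by
\[
A_xp=p+\sqrt h\,\inr{x,\nabla p},\qquad W_gp=(P_{-h}p)(\cdot+\sqrt h\,g).
\]
These are differential operators with constant coefficients and constant term $1$. So they commute and are invertible. Let $p_u(x)=\sum_{k\le m}\inr{a_k,x^{\otimes k}}/k!$, which is nonzero since $a_0>0$. Take independent standard Gaussian vectors $G_1,\dots,G_n$, independent of the $X_i$, and write $G=n^{-1/2}\sum_iG_i$. Put
\[
p^X=A_{X_1}\cdots A_{X_n}p_u,\qquad p^G=W_{G_1}\cdots W_{G_n}p_u=(P_{-\rho^2}p_u)(\cdot+\rho G).
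\]
Then $p^X(0)=\cS u$.

Let $s=1-\rho^2\ge\eps$ and $\tau=s/(2\Lambda_0)$. Let $G'$ be another standard Gaussian vector, and let $\E'$ denote expectation over $G'$ only. Equip $\mathcal P$ with the Euclidean norm $N$ given by
\begin{equation}\label{N}
N(p)^2=\sum_{k=0}^m\frac{\tau^k}{k!}|\nabla^kp(0)|^2=\E'\big[(P_{-\tau}p)(\sqrt\tau G')^2\big].
\end{equation}
The second equality follows from \eqref{wick}, which also gives $p(0)=\E'(P_{-\tau}p)(\sqrt\tau G')$. The first expression shows that
\begin{equation}\label{grad}
h\sum_{j=1}^dN(\partial_jp)^2\le\gamma^2N(p)^2,\qquad\text{where }\ \gamma^2=\frac{hm}\tau\le\frac{70\Lambda_0^2}{\eps^2n}.
\end{equation}
For $p\ne0$ define
\[
\theta(p)=\frac{p(0)}{N(p)}\in[-1,1],\qquad \Phi(p)=e^{-\nu\theta(p)},\qquad \nu=6\Lambda_0 .
\]
Since $\bP(\cS u\le0)\le\E\Phi(p^X)$, it suffices to bound this expectation.

\smallskip
\emph{Step 2: one replacement.} We claim that for every fixed $p\ne0$,
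\begin{equation}\label{one}
\E\Phi(A_Xp)\le(1+1/n)\,\E\Phi(W_{G_1}p).
\end{equation}
By scale invariance we may assume $N(p)=1$. Put $\omega=\nu L\gamma$. By \eqref{cond0} and \eqref{grad}, $\omega\le51n^{-1/3}/C_0$. We take $C_0$ large, so that $\gamma\le\omega$ are small and $2\omega\le n^{-1/3}$.

Write $D_x=\sqrt h\inr{x,\nabla p}\in\mathcal P$. Then $A_Xp=p+D_X$ and, by \eqref{wick},
\[
W_{G_1}p=p+D_{G_1}+J,\qquad J=\sum_{k\ge2}\frac{h^{k/2}}{k!}\inr{\nabla^kp,H_k(G_1)},\qquad \E J=0 .
\]
Expand $D_X$ in an orthonormal basis of $(\mathcal P,N)$. Its coordinates are linear forms in $X$. Assumption~\ref{mom}, the triangle inequality in $L_{q/2}$ and \eqref{grad} give
\[
\|N(D_X)\|_{L_q}\le L\gamma .
\]
By iterating \eqref{grad}, the $k$-th term of $J$ has mean squared norm at most $\gamma^{2k}/k!$. Hypercontractivity, applied to the coordinates in the same way, yields
\[
\|N(D_{G_1})\|_{L_3}\le\sqrt2\,\gamma,\qquad \|N(J)\|_{L_3}\le\sum_{k\ge2}(\sqrt2\,\gamma)^k\le4\gamma^2 .
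\]

The function $\theta$ is a linear form of norm one divided by the Euclidean norm. Its first three derivatives are therefore bounded by an absolute constant on $\{N\ge1/2\}$. It follows that, for $k\le3$, the $k$-th derivative of $D\mapsto\Phi(p+D)/\Phi(p)$ has norm at most $C\nu^k$ on the ball $\{\nu N(D)\le1/2\}$. Let $\mathcal T$ be the Taylor polynomial of order two of this function at $0$. Outside the ball, $|\mathcal T(D)|\le C(\nu N(D))^3$ and the function takes values in $[0,e^{2\nu}]$. Thus, whenever $p+D\neq0$,
\begin{equation}\label{taylor}
-C(\nu N(D))^3\le\frac{\Phi(p+D)}{\Phi(p)}-\mathcal T(D)\le C(\nu N(D))^3+e^{2\nu}\mathbf 1_{\{\nu N(D)>1/2\}} .
\end{equation}
By Markov's inequality and the condition on $q$,
\[
e^{2\nu}\,\bP\big(\nu N(D_X)>1/2\big)\le e^{12\Lambda_0}(2\omega)^q\le8\omega^3e^{12\Lambda_0}n^{-(q-3)/3}\le8\omega^3 .
\]
The vectors $X$ and $G_1$ have the same first two moments, so $\E\mathcal T(D_X)=\E\mathcal T(D_{G_1})$. Call this number $t$; it satisfies $t\ge1-C\omega^2$. Since $\E J=0$, we also have $|\E\mathcal T(D_{G_1}+J)-t|\le C\nu^2\gamma^3\le C\omega^3$. Now \eqref{taylor} gives
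\[
\E\Phi(A_Xp)\le(t+C\omega^3)\Phi(p),\qquad \E\Phi(W_{G_1}p)\ge(t-C\omega^3)\Phi(p).
\]
As $\omega^3\le(51/C_0)^3/n$, this proves \eqref{one} for $C_0$ large enough.

Apply \eqref{one} conditionally to the nonzero polynomial $\prod_{j<i}A_{X_j}\prod_{j>i}W_{G_j}\,p_u$, which is independent of $(X_i,G_i)$. Doing so for $i=1,\dots,n$ and using commutativity, we get
\begin{equation}\label{lind}
\E\Phi(p^X)\le e\,\E\Phi(p^G).
\end{equation}

\emph{Step 3: the Gaussian case.} Let $\alpha=\rho^2+\tau\le1-\eps/2$, and define the standard Gaussian vector $G''$ by $\sqrt\alpha\,G''=\rho G+\sqrt\tau G'$. By \eqref{wick},
\[
Y_m:=(P_{-\tau}p^G)(\sqrt\tau G')=(P_{-\alpha}p_u)(\sqrt\alpha\,G'')=\sum_{k\le m}\frac{\alpha^{k/2}}{k!}\inr{a_k,H_k(G'')} .
\]
By \eqref{N}, $\theta(p^G)=\E'Y_m/(\E'Y_m^2)^{1/2}$. The full series is $Y=U_{\sqrt\alpha}u(G'')$, and $\E(Y-Y_m)^2\le\alpha^m\le\eta^{17}$.

Fix $G$ and put $\tilde u(y)=u(\rho G+\sqrt s\,y)$. Since $1-\alpha=s-\tau$, we have $Y=U_{\sqrt{\tau/s}}\,\tilde u(G')$. In particular $\E'Y=\E'\tilde u(G')\ge\eta$. Nelson's inequality and the bound $\tilde u\le1$ give
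\[
(\E'Y^2)^{1/2}\le\|\tilde u\|_{L_{1+\tau/s}}\le(\E'Y)^{1/(1+\tau/s)}\le\eta^{-\tau/s}\,\E'Y=\sqrt e\;\E'Y .
\]
Consequently, if $\E'(Y-Y_m)^2\le(\eta/20)^2$, then $\theta(p^G)\ge0.95/(\sqrt e+0.05)\ge1/2$. By Markov's inequality, the opposite event has probability at most $400\eta^{15}\le\eta^9$. Therefore
\[
\E\Phi(p^G)\le e^{-\nu/2}+e^{\nu}\eta^9=2\eta^3 .
\]
With \eqref{lind}, this gives $\bP(\cS u\le0)\le2e\eta^3\le\eta$.
\end{proof}

\begin{proposition}\label{poly}
Assume \eqref{cond0}. Let $\Pi$ be a polytope of size $M$ in a Euclidean space, and let $\psi:\R^d\to\Pi$ be measurable. Then, with probability at least $1-M\eta$,
\[
\dist(\cS\psi,\Pi)\le2M\eta\diam\Pi .
\]
\end{proposition}

\begin{proof}
Write $\Pi=\pi(Q)$ and $Q=\{y\in E:s_j(y)\ge0,\ j\le M\}$, where $E$ is an affine space and $\pi,s_1,\dots,s_M$ are affine maps. Choose a preimage in $Q$ of each vertex of $\Pi$, and let $Q_0\subset Q$ be the convex hull of these points. Writing $\psi(g)$ measurably as a convex combination of vertices, we obtain a measurable map $y:\R^d\to Q_0$ with $\pi\circ y=\psi$.

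By linearity and $\cS1=1$, the operation $\cS$ commutes with affine maps. So $\cS y$ lies in the affine hull of $Q_0$, and we may ignore the $s_j$ that vanish on $Q_0$. Rescale the others so that $\max_{Q_0}s_j=1$. Averaging their maximizers gives $y_0\in Q_0$ with $s_j(y_0)\ge1/M$ for all these $j$.

Apply Proposition~\ref{positive} to each function $\eta+(1-\eta)s_j\circ y$. With probability at least $1-M\eta$, we get $s_j(\cS y)\ge-2\eta$ for all $j$. On this event $y_1=(\cS y+2M\eta y_0)/(1+2M\eta)$ belongs to $Q$, and
\[
\cS\psi=\pi(\cS y)=\pi(y_1)+2M\eta\,\big(\pi(y_1)-\pi(y_0)\big).\qedhere
\]
\end{proof}

\subsection{Two standard inequalities}

The first is the deterministic inequality of \cite[Proposition 3.2]{BLT}. For every $\beta\in\bB$, the vector $u=\hat\beta-\beta$ satisfies
\begin{equation}\label{basic}
\|\bX\hat\beta-\vf\|_n^2-\|\bX\beta-\vf\|_n^2+\|\bX u\|_n^2\le\frac2n\sum_{i=1}^n\xi_i\inr{X_i,u}-\lambda\big(F(\beta+u)-F(\beta)\big).
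\end{equation}
The second is the small ball argument of \cite{KM} and \cite[Theorem 5.3]{BLT}, used with a truncated square in order to keep the constant.

\begin{lemma}\label{lower}
Let $S\subset\{u:\|u\|_\Sigma=1\}$ satisfy $\E h_S(Z')\le W$, and let $\eps,\delta\in(0,1)$. If
\[
n\ge C\kappa^4\big(\eps^{-4}W^2+\eps^{-6}\log(1/\delta)\big),
\]
then with probability at least $1-\delta$ we have $\|\bX u\|_n^2\ge1-\eps$ for all $u\in S$.
\end{lemma}

\begin{proof}
Let $A=2\kappa/\eps$ and $\chi(t)=\min(t^2,A^2)$. For $u\in S$ we have $\E\chi(\inr{X,u})\ge1-\kappa/A=1-\eps/2$. The function $\chi$ is $2A$-Lipschitz with values in $[0,A^2]$. By symmetrization, contraction and the bounded difference inequality, with probability at least $1-\delta$,
\[
\sup_{u\in S}\Big(\E\chi(\inr{X,u})-\frac1n\sum_{i=1}^n\chi(\inr{X_i,u})\Big)\le\frac{4AW}{\sqrt n}+A^2\sqrt{\frac{\log(1/\delta)}{2n}}\le\frac\eps2 .\qedhere
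\]
\end{proof}

\section{Comparison with the Gaussian case}

We can now prove the main result. Up to a dilation by $1-\eps$, each of $Z$ and $G$ dominates the other on all convex functions of moderate size.

\begin{theorem}\label{main}
Let $\E X=0$ and assume \eqref{cond}. Let $\varphi$ be a function of size $M$, and put $R=\max\{\|v\|_\Sigma:(v,b)\in\Pi_\varphi\}$. Then
\begin{align}
\E\varphi\big((1-\eps)Z\big)&\le\E\varphi(G)+\delta R,\label{up}\\
\E\varphi\big((1-\eps)G\big)&\le\E\varphi(Z)+\delta R.\label{down}
\end{align}
\end{theorem}

\begin{proof}
A linear change of variables preserves the size and Assumption~\ref{mom}, so we take $\Sigma=I$. We may also assume $R=1$ and $\varphi(0)=0$; then $\varphi$ is $1$-Lipschitz. The function $\varphi$ depends only on the projection of its argument on the span of the vectors $v$ in \eqref{phi}. By (P2), we may thus assume $d\le M+1$.

Let $T\ge M$ and $\eta\le1/(6M)$ be chosen below, and suppose that \eqref{cond0} holds. We show that both inequalities hold with $\delta R$ replaced by
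\begin{equation}\label{err}
C_1\big(M/T+T^2(M\eta)^{1/6}\big),
\end{equation}
where $C_1\ge1$ is an absolute constant.

\smallskip
\emph{Proof of \eqref{up}.} Let $\Pi$ be the intersection of the epigraph of $\varphi$ with $[-T,T]^{d+1}$. It has size $6M$ and diameter at most $CT\sqrt d$. Put
\[
\psi_0(g)=(g,\varphi(g)),\qquad \psi(g)=\psi_0(g)\mathbf 1_{\{|g|\le T\}}\in\Pi .
\]
By \eqref{Sprop}, $\cS\psi_0=(\rho Z,\cS\varphi)$ and
\[
\E|\cS\psi_0-\cS\psi|^2\le2\,\E|G|^2\mathbf 1_{\{|G|>T\}}\le6d^2/T^2 .
\]
The function $(z,t)\mapsto\varphi(z)-t$ is $\sqrt2$-Lipschitz and nonpositive on $\Pi$. Hence, on the event $\Omega$ of Proposition~\ref{poly},
\[
\varphi(\rho Z)-\cS\varphi\le\sqrt2\,|\cS\psi_0-\cS\psi|+CM\eta T\sqrt d .
\]
Both $\varphi(\rho Z)$ and $\cS\varphi$ have $L_2$ norm at most $\sqrt d$. So $\Omega^c$ contributes at most $2\sqrt{6dM\eta}$ to the expectation of their difference. Since $\E\,\cS\varphi=\E\varphi(G)$, we obtain \eqref{up} with the error \eqref{err}.

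\smallskip
\emph{Proof of \eqref{down}.} As $\varphi(0)=0$, the minimum of $b$ over $\Pi_\varphi$ is $0$. For $|g|\le T$, let $\psi(g)=(v(g),b(g))$ be the first vertex of $\Pi_\varphi$, in some fixed order, that attains the maximum in \eqref{phi} at $z=\rho g$. Then $0\le b(g)\le2T$. For $|g|>T$, let $\psi(g)$ be a fixed vertex with $b=0$. Thus $\psi$ takes values in $\Pi=\Pi_\varphi\cap\{b\le2T\}$, which has size $M+1$ and diameter at most $CT$. By \eqref{Sprop},
\[
\E\big[\inr{\cS v,Z}-\cS b\big]=\E\big[\inr{v(G),\rho G}-b(G)\big]\ge\E\varphi(\rho G)-2d/T .
\]
On the event $\Omega$ of Proposition~\ref{poly} for this $\psi$,
\[
\inr{\cS v,Z}-\cS b-\varphi(Z)\le CM\eta T\,(1+|Z|).
\]
On $\Omega^c$, the left-hand side is at most $|\cS v||Z|+|\cS b|+|Z|$. We have $\E|\cS v|^2\le1$ and $\E(\cS b)^2\le4T^2$. By Rosenthal's inequality, each coordinate of $Z$ has third absolute moment at most $C(1+L^3/\sqrt n)\le C$, so $(\E|Z|^3)^{1/3}\le C\sqrt d$. By H\"older's inequality, $\Omega^c$ contributes at most $C(\sqrt d+T)(M\eta)^{1/6}$. This gives \eqref{down} with the error \eqref{err}.

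\smallskip
Finally, take $T=2C_1M/\delta$ and $\eta=(\delta/M)^{C_2}$. As $\delta/M\le1/4$, the quantity \eqref{err} is at most $\delta$ for a large enough absolute constant $C_2$. Then $\Lambda_0\le C_2\Lambda$, so \eqref{cond0} follows from \eqref{cond}.
\end{proof}

\begin{corollary}\label{width}
Let $\E X=0$ and assume \eqref{cond} with $\delta=\eps$. For every symmetric polytope $V$ of size $M$,
\[
\big|\E h_V(Z)-\ell^*(V)\big|\le5\eps\,\ell^*(V).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to the positively homogeneous function $h_V$, and note that $R\le\sqrt{\pi/2}\,\ell^*(V)$ by symmetry.
\end{proof}

The order $\log M/\log n$ of the number of moments cannot be lowered. We use vectors with rare spikes, as in \cite{LM1}.

\begin{proposition}\label{sharp}
Let $q\ge3$, $n\ge2$ and $d=\lceil n^q\rceil$. Let $V$ be the $\ell_1$ ball of $\R^d$, which has size $M=2d$. There is a centered $X$ with $\Sigma=I$ that satisfies Assumption~\ref{mom} with $L=2\sqrt q$ and
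\[
\E h_V(Z)\ge c\sqrt{n/\log M}\;\ell^*(V).
\]
\end{proposition}

\begin{proof}
Let the coordinates of $X$ be i.i.d.\ and symmetric. Their absolute value is $n$ with probability $n^{-q}/2$, and otherwise it is the number in $(0,1]$ that makes the variance one. Each coordinate has $L_q$ norm at most $2$, so Khintchine's inequality gives Assumption~\ref{mom}. With probability at least $1-e^{-1/2}>1/3$, we have $|X_1|_\infty=n$. By Jensen's inequality, $\E|Z|_\infty\ge\E|X_1|_\infty/\sqrt n\ge\sqrt n/3$. On the other hand, $\ell^*(V)\le\sqrt{2\log M}$.
\end{proof}

We do not claim that the power of $\Lambda$ in \eqref{cond} is optimal. For smaller $n$ we can prove the upper bound only with a loss, which is a power of $\log M$ when $q\asymp\log M$.

\begin{proposition}
Let $\E X=0$, and let $\|\cdot\|$ be a norm of size $M\ge2$. For every $n\ge1$,
\[
\E\|Z\|\le CL\,M^{1/q}\sqrt{q\log M}\;\E\|G\| .
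\]
\end{proposition}

\begin{proof}
Assume $\Sigma=I$ and $\E\|G\|=1$, so that $\E\|G\|^2\le C$. The unit ball $\Pi$ has size $M+1$. Take $\psi(g)=g/\|g\|$, let $\pi,y,y_0,s_j$ be as in the proof of Proposition~\ref{poly}, and put $u_j=s_j(y(G))\in[0,1]$. Let $\tilde\E$ denote expectation with the additional weight $\|G\|$, and set $b_j=\tilde\E[u_jG]$. For a unit vector $v$ and $t=2\sqrt{\log M}$,
\[
\inr{b_j,v}\le t\,\tilde\E u_j+\tilde\E(\inr{G,v}-t)_+\le t\,\tilde\E u_j+C/M .
\]
Hence $|b_j|\le C\sqrt{\log M}\,(\tilde\E u_j+s_j(y_0))$. For $z\in\R^d$, consider the affine combination
\[
y_z=\tfrac12y_0+\tfrac12\tilde\E\big[y(G)(1+\inr{G,z})\big].
\]
It satisfies $2\pi(y_z)=\pi(y_0)+z$ and $2s_j(y_z)=s_j(y_0)+\tilde\E u_j+\inr{b_j,z}$. Let $v_j$ be a unit vector parallel to $b_j$. If $\max_j|\inr{v_j,z}|\le c/\sqrt{\log M}$, then $y_z\in Q$, and so $\|z\|\le3$. By homogeneity, $\|z\|\le C\sqrt{\log M}\max_j|\inr{v_j,z}|$ for all $z$. To conclude, note that $\|\inr{v_j,Z}\|_{L_q}\le2L\sqrt q$ by symmetrization and Khintchine's inequality.
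\end{proof}

\section{Oracle inequalities}

From now on $X$ need not be centered. Fix $\beta\in\bB$, and let $K$ be a nonempty polytope such that
\begin{equation}\label{K}
h_K(u)\le F(\beta+u)-F(\beta)\qquad\text{whenever }\beta+u\in\bB .
\end{equation}
Any polytope contained in the subdifferential $\partial F(\beta)$ has this property. Define
\[
w(K)=\E\sup_{\|u\|_\Sigma\le1}\big(\inr{G,u}-h_K(u)\big).
\]
When $\Sigma=I$, this is $\E\dist(G,K)$, and $w(K)^2$ is within $1$ of $\E\dist^2(G,K)$. For $K=\partial F(\beta)$, the latter is the basic quantity of the Gaussian theory \cite{ALMT}. In particular, it is the exact normalized risk of penalized denoising in the limit of small Gaussian noise \cite{OH}. The next theorem gives the same remainder term under weak moments. No decomposability is assumed.

\begin{theorem}\label{oracle}
Let $\xi_1,\dots,\xi_n$ be i.i.d., centered and independent of the design, with variance $\sigma^2>0$ and $(\E|\xi_1|^q)^{1/q}\le L\sigma$. Let $K$ satisfy \eqref{K} and have size $M\ge\max(d,2)$. Assume that \eqref{cond} holds with $L^2$ in place of $L$, and that
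\[
n\ge C\kappa^4\eps^{-6}\big(w(K)^2+\log(1/\delta)\big).
\]
Let $a=(1+\eps)/(1-\eps)$ and $\lambda=2a\sigma/\sqrt n$. Then, with probability at least $1-2\delta$, the estimator \eqref{est} satisfies
\begin{equation}\label{oi}
\|\bX\hat\beta-\vf\|_n^2\le\|\bX\beta-\vf\|_n^2+\frac{a^4\sigma^2}{n}\Big(w(K)+\sqrt{2\log(1/\delta)}+4\Big)^2 .
\end{equation}
If $\vf=\bX\beta$, then on the same event $\|\hat\beta-\beta\|_\Sigma^2$ is bounded by the last term of \eqref{oi}.
\end{theorem}

\begin{proof}
By a linear change of variables, assume $\Sigma=I$. Write $w=w(K)$, $\rho=1-\eps$, $x=\sqrt{2\log(1/\delta)}$ and $r=(1+\eps)(w+x+4)$. Define
\[
\varphi(z)=\max_{u\in B_{(\eps)}}\big(\inr{z,u}-h_K(u)\big).
\]
Since $h_K$ is positively homogeneous, $\dist(z,K)\le\varphi(z)\le(1+\eps)\dist(z,K)$ and
\begin{equation}\label{dual}
\inr{z,u}\le h_K(u)+\varphi(z)|u|\qquad\text{for all }z,u\in\R^d .
\end{equation}
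The function $\varphi$ has the form \eqref{phi} with $\Pi_\varphi=\{(u,b):u\in B_{(\eps)},\ h_K(u)\le b\le\max_{B_{(\eps)}}h_K\}$. By (P1)--(P4), both $\varphi$ and $(\varphi-t)_+$, for any $t$, have size $CM/\eps$, with $R\le3/2$.

\smallskip
\emph{The stochastic error.} The vector $\xi_1X_1/\sigma$ is centered and isotropic, and it satisfies Assumption~\ref{mom} with constant $L^2$. Let $Z_\xi=(\sigma\sqrt n)^{-1}\sum_i\xi_iX_i$ and $t=(1+\eps)(w+x)$. By Theorem~\ref{main} and Gaussian concentration for the $1$-Lipschitz function $\dist(\cdot,K)$,
\[
\E\big(\varphi(\rho Z_\xi)-t\big)_+\le\frac32\int_0^\infty e^{-(x+y)^2/2}\,dy+\frac32\delta\le4\delta .
\]
So $\varphi(\rho Z_\xi)\le t+4\le r$ with probability at least $1-\delta$.

\smallskip
\emph{The empirical norm.} Let $\mathcal C=\{u:\eps h_K(u)\le r|u|\}$, and let $S$ be the set of unit vectors of this cone. Theorem~\ref{main}, applied to the vectors $\zeta_iX_i$, gives $\E\varphi(\rho Z')\le r$. By \eqref{dual},
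\[
\E h_S(Z')\le(r/\eps+r)/\rho\le3r/\eps .
\]
By Lemma~\ref{lower}, with probability at least $1-\delta$ we have $\|\bX u\|_n^2\ge\rho|u|^2$ for all $u\in\mathcal C$.

\smallskip
We work on the intersection of the two events. Let $u=\hat\beta-\beta$ and $\mathcal E=\|\bX\hat\beta-\vf\|_n^2-\|\bX\beta-\vf\|_n^2$. By \eqref{basic}, \eqref{K} and \eqref{dual},
\begin{equation}\label{last}
\mathcal E+\|\bX u\|_n^2\le\frac{2\sigma}{\sqrt n}\big(\inr{Z_\xi,u}-ah_K(u)\big)\le\frac{2\sigma}{\rho\sqrt n}\big(r|u|-\eps h_K(u)\big).
\end{equation}

\emph{Case 1: $u\notin\mathcal C$.} Then $\mathcal E<0$, and \eqref{oi} holds.

\emph{Case 2: $u\in\mathcal C$.} By Jensen's inequality, $-h_K(u)\le\dist(0,K)|u|\le w|u|\le r|u|$. So the right-hand side of \eqref{last} is at most $\lambda r|u|$, and
\[
\mathcal E\le\lambda r|u|-\rho|u|^2\le\frac{\lambda^2r^2}{4\rho}\le\frac{\lambda^2r^2}{4\rho^2}=\frac{a^4\sigma^2}n(w+x+4)^2 .
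\]

If $\vf=\bX\beta$, then $\mathcal E=\|\bX u\|_n^2\ge0$, so we are in Case 2. Then $2\rho|u|^2\le\lambda r|u|$, that is, $|u|^2\le\lambda^2r^2/(4\rho^2)$.
\end{proof}

As in \cite{BLT}, the tuning parameter does not depend on $\delta$. The confidence term in \eqref{oi} is subgaussian in the whole range of $\delta$ allowed by the assumptions, although both the noise and the design may have heavy tails.

\section{Control of the compatibility factor}

Theorem~\ref{oracle} concerns a fixed oracle $\beta$. We now give a statement that is uniform in $\beta$. Let $\|\cdot\|$ be a norm with unit ball $B$. As in \cite{BLT}, suppose that a linear operator $\mathcal P_\beta$ is attached to each $\beta$. For $c_0>0$, consider the cone $\mathbb C_{\beta,c_0}=\{u:\|u-\mathcal P_\beta u\|\le c_0\|\mathcal P_\beta u\|\}$. The compatibility factor and its population version are
\[
\mu_{c_0}(\beta)=\sup_{0\ne u\in\mathbb C_{\beta,c_0}}\frac{\|\mathcal P_\beta u\|}{\|\bX u\|_n},\qquad
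\bar\mu_{c_0}(\beta)=\sup_{0\ne u\in\mathbb C_{\beta,c_0}}\frac{\|\mathcal P_\beta u\|}{\|u\|_\Sigma}.
\]
For $r>0$, let $V_r=\{u:\|u\|\le r,\ \|u\|_\Sigma\le1\}$.

\begin{theorem}\label{compat}
Suppose that $B\subset B'\subset2B$ for a symmetric polytope $B'$ of size $M$. Assume that
\[
q\ge3+\frac{C\log M}{\log n},\qquad n\ge C\big(\kappa^4\ell^*(V_r)^2+L^6\log^{12}M\big).
\]
Then, with probability at least $1-\exp(-cn/\kappa^4)$, we have $\|\bX u\|_n^2\ge\|u\|_\Sigma^2/2$ for all $u$ such that $\|u\|\le r\|u\|_\Sigma$. On this event,
\[
\mu_{c_0}(\beta)\le\sqrt2\,\bar\mu_{c_0}(\beta)\qquad\text{for all $\beta$ with }(1+c_0)\bar\mu_{c_0}(\beta)\le r .
\]
\end{theorem}

\begin{proof}
By (P2), $d\le M$. The polytope $V=rB'\cap\Sigma^{-1/2}B_{(1)}$ has size $CM$, and $V_r\subset V\subset2V_r$. Corollary~\ref{width} with $\eps=1/2$, applied to the vectors $\zeta_iX_i$, gives $\E h_{V_r}(Z')\le7\ell^*(V_r)$. The first claim follows from Lemma~\ref{lower} with $\eps=1/2$ and $\delta=\exp(-cn/\kappa^4)$. For the second, note that $\|u\|\le(1+c_0)\|\mathcal P_\beta u\|\le r\|u\|_\Sigma$ on $\mathbb C_{\beta,c_0}$.
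\end{proof}

Apart from the additive term $L^6\log^{12}M$, this is the order of sample size that \cite[Section 5]{BLT} obtains for subgaussian designs.

\section{Examples}

\subsection{LASSO}

Let $\Sigma=I$ and $\bB=\R^d$, and let $\beta$ have $s$ nonzero coordinates. Take $F=t|\cdot|_1$ with $t=\sqrt{2\log(d/s)}$. The set $K=\partial F(\beta)$ is a face of a cube, so it has size $2d$. With $g\sim\mathcal N(0,1)$,
\[
w(K)^2\le s(1+t^2)+d\,\E(|g|-t)_+^2\le s(t^2+3).
\]
Suppose that $\vf=\bX\beta$, that $L$ is fixed, that $d\le n^b$ for a fixed $b\ge1$, and that $q\ge Cb$. Suppose also that $d/s\to\infty$ and $s\log(d/s)/n\to0$. Letting $\eps$ and $\delta$ tend to zero slowly in Theorem~\ref{oracle}, we get
\[
|\hat\beta-\beta|^2\le(2+o(1))\,\frac{\sigma^2s\log(d/s)}n
\]
with probability tending to one. The constant $2$ is the asymptotic minimax constant for Gaussian design and noise \cite{SC}. Here it is reached with a bounded number of moments and possibly dependent coordinates.

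\subsection{Group LASSO}

Let $\Sigma=I$ and $\bB=\R^d$. Split the coordinates into $k$ groups of cardinality $T$, and let $\|\beta\|$ be the sum of the Euclidean norms of the blocks. Let $\mathcal P_\beta$ be the projection on the nonzero blocks of $\beta$, and suppose that there are at most $s$ of them, where $1\le s\le k$. Put $t=\sqrt T+\sqrt{2\log(k/s)}$. By Gaussian concentration, the blocks of $G$ satisfy
\[
\sum_{j=1}^k\E\big(|G_{(j)}|-t\big)_+^2\le2s,\qquad\text{whence}\qquad \ell^*(V_r)\le rt+\sqrt{2s}.
\]
By (P4), applied in each block, Theorem~\ref{compat} holds with $M=Cd$. Since $\bar\mu_{c_0}(\beta)\le\sqrt s$, we obtain $\mu_{c_0}(\beta)\le\sqrt{2s}$ for all such $\beta$, with probability at least $1-\exp(-cn/\kappa^4)$, provided that
\[
q\ge3+\frac{C\log(2d)}{\log n},\qquad n\ge C\kappa^4(1+c_0)^2s\big(T+\log(k/s)\big)+CL^6\log^{12}(2d).
\]
This removes the subgaussian assumption from \cite[Proposition 6.7]{BLT}.

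For the oracle inequality, take $F=2t\|\cdot\|$. Let $K$ be the product of the points $2t\beta_{(j)}/|\beta_{(j)}|$ over the nonzero blocks and of the polytopes $tB_{(1)}\subset\R^T$ over the others. Then $K\subset\partial F(\beta)$ has size $Cd$, and $w(K)^2\le s(T+4t^2)+2s\le7st^2$. The remainder term in \eqref{oi} is thus of order
\[
\frac{\sigma^2}{n}\Big(s\big(T+\log(k/s)\big)+\log(1/\delta)\Big).
\]

\subsection{Symmetric norms}

Let $\E X=0$ and $\Sigma=I$, and let $\|\cdot\|$ be invariant under permutations and sign changes. Denote by $z^\sharp$ the nonincreasing rearrangement of $(|z_j|)_{j\le d}$, and put
\[
S_k(z)=z_1^\sharp+\dots+z_k^\sharp,\qquad \|z\|_\circ=\max_{k\le d}\frac{S_k(z)}{\E S_k(G)} .
\]
By Ky Fan's dominance theorem and Jensen's inequality, $\|z\|\le\|z\|_\circ\|\E G^\sharp\|\le\|z\|_\circ\,\E\|G\|$. The function $S_k$ is the support function of $\{v:|v|_\infty\le1,\ |v|_1\le k\}$, so $\|\cdot\|_\circ$ has size $Cd^2$ by (P3). Moreover, $S_k$ is $\sqrt k$-Lipschitz and $\E S_k(G)\ge ck$. Gaussian concentration and a union bound give $\E\|G\|_\circ\le C$. By Corollary~\ref{width},
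\[
\E\|Z\|\le C\,\E\|G\|\qquad\text{if }\ n\ge CL^6\log^{12}(2d),\quad q\ge3+C\log(2d)/\log n .
\]
This is the conclusion of \cite[Theorem 1.6]{Men}, with $\log d/\log n$ moments instead of $\log d$. That theorem is not contained in ours: it holds for all $n$, and in the form quoted in \cite{BLT} it assumes moment bounds only for the coordinates.

\subsection{Penalties without symmetry}

Let $F(\beta)=|D\beta|_1$ for any $k\times d$ matrix $D$. This includes total variation on a graph, the fused LASSO and trend filtering. The whole subdifferential $\partial F(\beta)$ is a linear image of a face of a cube, so it has size $2k$. Theorem~\ref{oracle} applies with $K=\partial F(\beta)$ and any $\Sigma$. Every Gaussian estimate of $w(\partial F(\beta))$ therefore becomes an oracle inequality under weak moments.

Let $F(\beta)=\sum_j|D_j\beta|$, as for overlapping groups or isotropic total variation. Then $\partial F(\beta)$ is a sum of points and linear images of Euclidean balls. Replacing the balls by inscribed polytopes from (P4) gives an admissible $K$. For a fixed accuracy, its size is of the order of the total number of rows of the $D_j$.

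Finally, let $F=0$ and let $\bB$ be defined by $k$ linear inequalities, as under monotonicity or convexity constraints. Condition \eqref{K} holds for the normal cone of $\bB$ at $\beta$ intersected with any cube centered at the origin, a polytope of size $k+2d$. As the cube grows, $w(K)$ tends to the Gaussian mean width of the tangent cone intersected with $\{\|u\|_\Sigma\le1\}$.

\subsection{Nuclear norm penalty}

Our results do not give the Gaussian sample size for the nuclear norm, and Theorem~\ref{main} itself does not extend to it. Let $X=xy^\top$, where $x$ and $y$ are independent and uniform on $\{-1,1\}^k$. This matrix is centered and isotropic, and two applications of Khintchine's inequality give Assumption~\ref{mom} with $L=q$, for every $q\ge3$. For the spectral norm,
\[
\E\|Z\|_{sp}\ge\frac{\E\|X_1\|_{sp}}{\sqrt n}=\frac k{\sqrt n},\qquad\text{whereas}\qquad\E\|G\|_{sp}\le2\sqrt k .
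\]
The ratio tends to infinity whenever $n=o(k)$. Hence the size $M$ in Theorem~\ref{main} can be replaced neither by the dimension nor by the size of a semidefinite program.

\end{document}
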